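# Lottery Rounding and the Limits of Guardrail Selection Under Network Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Guardrail selection uses an experiment log to pick a treatment allocation, with probability at most $\alpha$ of harming a protected group beyond a tolerance. The ESGuard rule of Kim, Byun, and Jang does this with a bias-aware confidence bound for each of $K$ candidates. We show that this approach can forgo almost all of the attainable gain, and we bound what any other rule can recover.

Our rule tests the *average* guardrail effect of a lottery over allocations, then uses the same log to round the lottery to one allocation. For Gaussian noise with known covariance and a lottery with bounded local dependence, rounding on $n$ units costs only $O(\sqrt{\log n})$ unit-level standard errors, however large the unknown effects are. Suppose also that the network has bounded components and the bias bounds are sharp. A rule tuned to a given response then attains the exact power envelope of all safe rules at that response, with the rounding cost added to the tolerance and constant slack in budget and gain. Selecting a safe allocation is thus as easy as testing whether one exists. This fails on some bounded-degree graphs with large components.

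In a bounded-degree example with independent noise of equal variance, the best safe rule treats a fraction of order $f$ of the units, while confidence bands treat $O(f^2\log 2K)$. Under the same noise model, and with room for linear perturbations of the response, we prove a fourth-root lower bound on the safety margin that any rule needs. The example attains it up to a factor $O(\sqrt{\log n})$.

## 1 Introduction

Consider a delivery platform that wants to pay courier bonuses in some districts without draining couriers from poorly served ones. Its experiment is too noisy to clear a citywide launch, so it considers launching in a fraction $f$ of the districts. The gain shrinks by the factor $f$, but the standard error of the estimated harm shrinks only by $\sqrt f$. To cut that error tenfold, the platform must give up 99 percent of the gain.

Kim, Byun, and Jang [1] study this decision under network interference. ESGuard builds a short list of allocations, partial ones included, on half of the log. On the other half it computes simultaneous lower bounds that account for smoothing bias, and it deploys only an allocation whose bound meets the tolerance. Their safety proof uses the fact that an unsafe selection requires a failure of simultaneous coverage. We ask how much is lost by controlling coverage when only the selection matters.

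A lottery suggests that the loss may be large. If each district is treated with probability $f$, the *mean* harm has a standard error proportional to $f$, because every district's data bear on it. However, the platform deploys one allocation. A random draw can differ from the mean by the square root of its size times a typical unit effect, which can cancel the benefit.

We remove this fluctuation by letting the log guide the draw. Each step chooses between two lotteries with equal expected cost and gain, and leans toward the one that looks safer. If their true guardrail effects are close, the choice hardly matters. If they are far apart, the data tend to pick the safer one. The resulting drift offsets the fluctuation at every scale, so the errors of individual steps do not accumulate.

This paper makes three contributions. Unless stated otherwise, the noise is Gaussian with known covariance.

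- **Guided rounding.** A local lottery can be rounded to one allocation at a guardrail cost of $O(\sqrt{\log n})$ unit-level standard errors and a constant cost in budget and predicted gain (Theorem 1). The procedure accepts ESGuard's estimates and bias bounds. A variant handles bounded outcomes with an unknown noise law when exposures are recorded often enough (Proposition 1).
- **An exact power envelope.** We bound the power of every safe rule on every graph. With bounded components and sharp bias bounds, a rule tuned to the response attains this bound, up to the rounding costs (Theorem 2). Bounded degree alone does not suffice (Proposition 2).
- **The size of the improvement.** For independent noise of equal variance, in models that allow linear perturbations, we bound from below the margins needed by bands and by arbitrary rules (Theorem 3). For harmful spillovers comparable to exposure, well-recorded exposures, and a tolerance above the rounding cost, we find the best safe lift within constants on every bounded-degree graph (Theorem 4). Bands can fall quadratically short of it (Corollary 2).

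## 2 Related Work

**Safe policy selection.** The closest work is [1]. Like the Seldonian procedure [2], Learn then Test [3], and CSPI-MT [4], it tests each deployable candidate. It gives no lower bound on forgone gain. Chernozhukov et al. [5] maximize a lower confidence bound over divisible budget shares and observe that diversification reduces standard errors. We obtain that benefit when a single indivisible allocation must be safe.

Andrews and Chen [6] show that every certified decision is matched by one based on some confidence set, and they identify optimal sets for a scalar parameter. Our envelope concerns a high-dimensional response and a combinatorial action. Blanchard and Fleuret [7] give guarantees for a single draw from a data-dependent distribution. For problems with several correct answers, Degenne and Koolen [8] show that the easiest single answer determines the sample complexity as the error probability vanishes. At fixed error probability, we find a polynomial gap.

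**Dependent rounding.** Moving within the null space of known constraints is due to Beck and Fiala [9] and underlies the cube method [10]. Rohwedder et al. [11] preserve a known cost while retaining concentration for other linear functions. Dang et al. [12] balance noisy vectors, with each true vector revealed after its sign is chosen. Our constraint is never revealed, and we need to control only one of its tails. We borrow the null-space walk, and the device of adding noise to make independent copies of Gaussian data [13]. To our knowledge, the one-sided guarantee of Theorem 1 is new.

**Optimality under interference.** Minimax bounds for network experiments address estimation risk [14] or welfare regret [15]. We bound the probability of a safe, high-gain deployment. Our test between convex sets follows Donoho [16] and Armstrong and Kolesár [17], who treat a fixed linear functional. The Gaussian prior behind our fourth-root bound is in the tradition of Li [18].

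## 3 Problem Formulation

**Allocations and responses.** We use the model of [1]. A graph has $n$ units and no isolated vertices, and a guarded group $P$ has $m$ units. An allocation $a\in\{0,1\}^n$ has size $|a|=\sum_i a_i$. Unit $i$'s *evaluation point* is $z_i(a)=(a_i,e_i(a))$, where $e_i(a)$ is the treated fraction of its neighbors. Its mean outcome is $\mu_i(z_i(a))$. The guardrail effect is
$$G_\mu(a)=\sum_{i\in P}\bigl[\mu_i(z_i(a))-\mu_i(0,0)\bigr],$$
and the gain $W_\mu(a)$ is the same sum over all units. The response $\mu$ lies in a convex model $\mathcal M$, such as the curvature and slope class of [1].

**The log.** As in [1], we condition on the training half and on the calibration assignments $a^1,\dots,a^R$. Here $R$ counts calibration rounds.

- **(A1)** The vector $y=(y_i^r)$ is Gaussian with mean $\bar y(\mu)=(\mu_i(z_i(a^r)))$ and known positive definite covariance $\Omega\preceq\sigma^2I$.

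Write $\|\cdot\|$ for the Euclidean norm and $\operatorname{dist}(\mu,\mu')=\|\Omega^{-1/2}(\bar y(\mu)-\bar y(\mu'))\|$.

**Bias-aware estimates.** The next condition is needed only at evaluation points that the candidates can induce.

- **(A2)** For $i\in P$ and each point $z$, there is a statistic $\hat F_i(z)=\sum_r c_i^r(z)y_i^r-b_i(z)$ with fixed coefficients. Its mean is at most $\mu_i(z)-\mu_i(0,0)$ for every $\mu\in\mathcal M$.

Put $\hat F(a)=\sum_{i\in P}\hat F_i(z_i(a))$, with mean $F_\mu(a)\le G_\mu(a)$ and standard deviation $\nu(a)$. ESGuard's estimate minus its bias bound has this form wherever that bound is valid and finite [1, Appendix A.1]. The number $v=\sigma\max_{i,z}\|c_i(z)\|$ bounds every unit-level standard error.

**Safe rules and band rules.** Fix $\alpha\in(0,1/4]$ and a tolerance $s>0$. A rule, possibly randomized, returns an allocation $\hat a$ or abstains with zero gain. It is *safe* if
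$$\Pr_\mu[\hat a\text{ is returned and }G_\mu(\hat a)<-s]\le\alpha\qquad\text{for all }\mu\in\mathcal M .$$

A *band rule* fixes $K$ allocations and returns one only if $\hat F(a)-c\,\nu(a)\ge-s$. Here $c$ is at least the $(1-\alpha)$-quantile of $\max_a(\hat F(a)-F_\mu(a))/\nu(a)$, taken over candidates with $\nu(a)>0$. ESGuard with known variances and valid bias bounds is a band rule, as are its Bonferroni, screened, and single-candidate versions.

## 4 Method

### 4.1 Lotteries as candidates

A *$k$-local lottery* consists of independent coins $\xi_1,\dots,\xi_N$ with head probabilities $x\in[0,1]^N$, and a map $\xi\mapsto a(\xi)$. Each $z_i(a(\xi))$ must depend only on a set $S_i$ of at most $k$ coins. Each coin must lie in at least one and at most $k$ of these sets, so $N\le kn$. On a graph of maximum degree $d$, treating units independently is $(d+1)$-local.

We extend any function of the allocation to $x$ by taking its expectation over the coins. This defines $\operatorname{size}(x)$, $F_\mu(x)$, and $\hat F(x)$. Let $\nu(x)$ be the standard deviation of $\hat F(x)$.

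The procedure also takes a known *score* $\hat W(a)=\sum_i\hat w_i(z_i(a))$, such as a gain surface fitted on the training half. Each $\hat w_i$ takes values in an interval of length $L$. Define
$$T=k^2\bigl(1+\lceil\log_{3/2}(kn)\rceil\bigr),\qquad \tau_\delta=5v\sqrt{kT}\,\log(1/\delta).$$

### 4.2 Guided rounding

Let $\Phi$ be the standard normal distribution function.

> **Algorithm 1.**
>
> 1. Color the coins with at most $k^2$ colors so that no $S_i$ contains two coins of one color.
> 2. Add Gaussian noise to $y$ to obtain $T$ independent copies, each with mean $\bar y(\mu)$ and covariance $T\sigma^2I$.
> 3. For each color in turn, repeat the following *stage*, with an unused copy, until its coordinates of $x$ are all 0 or 1.
>    - If at least three are fractional, form as many disjoint triples as possible. For each triple, take a line through $x$ that moves only that triple and keeps $\operatorname{size}$ and $\hat W$ constant. If fewer than three are fractional, each forms its own group, with its coordinate line.
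>    - Each group's line meets $[0,1]^N$ in a segment with ends $x+(1-p)h$ and $x-ph$, where $0<p<1$. From the copy, compute $\hat\Delta=\hat F(x+(1-p)h)-\hat F(x-ph)$. Let $\omega$ be its standard deviation.
>    - Move all groups at once. A group goes to its first end if $\hat\Delta\ge\omega\,\Phi^{-1}(1-p)$, and to its second end otherwise.
> 4. Return $\hat a=a(x)$.

### 4.3 Selection and guarantees

**Theorem 1 (Rounding guarantee).** *Assume (A1) and (A2). Started from a fixed $k$-local lottery $x$, Algorithm 1 always returns an allocation with*
$$|\hat a|\le\operatorname{size}(x)+2k^3,\qquad \hat W(\hat a)\ge\hat W(x)-2k^3L .$$
*For every $\mu\in\mathcal M$ and $\delta\in(0,1)$,*
$$\Pr_\mu\bigl[G_\mu(\hat a)<F_\mu(x)-\tau_\delta\bigr]\le\delta .$$

All proofs are in Appendix A. For fixed $k$ and $\delta$, the cost $\tau_\delta$ is $O(v\sqrt{\log n})$ and does not depend on the sizes of the effects. The standard error of a single allocation can be of order $v\sqrt n$.

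ESGuard can therefore use lotteries as its candidates.

**Corollary 1 (Lottery selection).** *Assume (A1) and (A2). Fix $\delta\in(0,\alpha)$ and $K$ lotteries that are $k$-local and have expected size at most $B-2k^3$. Let $c$ be the $(1-\alpha+\delta)$-quantile of their maximal standardized error. Choose any lottery with*
$$\hat F(x)-c\,\nu(x)-\tau_{\delta/K}\ge-s$$
*and round it, or abstain. This rule is safe and respects the budget $B$.*

The drift mechanism does not depend on Gaussian noise.

**Proposition 1 (Unknown noise law).** *Suppose rounds are independent, outcomes lie in $[0,Y]$ and have means $\bar y(\mu)$, and each round has an unknown covariance at most $\sigma^2I$. Suppose the rounds split into $T$ folds, each recording every guarded evaluation point that a $k$-local lottery $x$ can induce. A variant of Algorithm 1 has the same size and score guarantees, and for all $t>0$,*
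$$\Pr_\mu[G_\mu(\hat a)<G_\mu(x)-t]\le\frac{C_0}{C_0+t},\qquad C_0=6kY+\frac{\sigma^2}{2Y}.$$

## 5 Results

### 5.1 The power envelope

Fix a response $\mu_0\in\mathcal M$, a budget $B$, and a gain target $w$. Assume that the set $\mathcal G=\{a:|a|\le B,\ W_{\mu_0}(a)\ge w\}$ is nonempty. Let
$$D=\inf\{\operatorname{dist}(\mu,\mu_0):\mu\in\mathcal M,\ G_\mu(a)<-s\text{ for all }a\in\mathcal G\},$$
with $\inf\emptyset=\infty$. Thus $D$ measures the evidence that *some* member of $\mathcal G$ is safe.

Exact optimality requires bias bounds that lose nothing.

- **(A3)** Condition (A2) holds at all points. For each $\mu\in\mathcal M$ there is $\mu'\in\mathcal M$ with $\bar y(\mu')=\bar y(\mu)$ and $G_{\mu'}(a)=F_\mu(a)$ for all $a$.

Exact-exposure means satisfy (A3) when all guarded points are recorded. It can also hold under extrapolation. Suppose $\mathcal M$ only bounds absolute second differences on each unit's exposure grid. Suppose also that, for each own treatment, the recorded exposures form an initial segment with at least two points. Continue the recorded means beyond that segment with the most negative second difference allowed. Applied to sample means, this continuation gives $\hat F$. Applied to true means, it gives $\mu'$.

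**Theorem 2 (Power envelope).** *Assume (A1).*

*(i) On every graph, every safe rule has $\Pr_{\mu_0}[\hat a\in\mathcal G]\le\Phi(D+\Phi^{-1}(\alpha))$.*

*(ii) Assume also (A3) and that every connected component has at most $n_0$ units. Put $k=2^{n_0}$, and let $L$ bound the range of each $\mu_{0,i}$. There is a rule, tuned to $\mu_0$, with the following properties.*

- *It is safe on all of $\mathcal M$ at tolerance $s+\tau_\alpha$.*
- *It returns only allocations with $|a|\le B+2k^3$ and $W_{\mu_0}(a)\ge w-2k^3L$.*
- *Under $\mu_0$, it returns an allocation with probability at least $\Phi(D+\Phi^{-1}(\alpha))$.*

The rule in (ii) runs one one-sided test and rounds one lottery. It pays no multiplicity penalty, although $\mathcal G$ may be exponentially large. The component condition cannot be replaced by a degree bound.

**Proposition 2 (Large components).** *There is a sequence of instances satisfying (A1)–(A3), with maximum degree 4, $L=4$, $D\to\infty$, and $s/(v\sqrt{\log n})\to\infty$, for which the following holds. For each fixed $C$ and all large $n$, every rule that is safe at tolerance $2s$ has*
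$$\Pr_{\mu_0}\bigl[|\hat a|\le B+C,\ W_{\mu_0}(\hat a)\ge w-C\bigr]\le3\alpha .$$

### 5.2 Margins needed by bands and by arbitrary rules

Put $\sigma_R=\sigma/\sqrt R$. For $\theta\in\mathbb R^P$, let $\mu^\theta$ be $\mu_0$ with $\theta_i(t+e)/2$ added to $\mu_{0,i}(t,e)$ for each $i\in P$.

- **(A4)** $\Omega=\sigma^2I$, and $\mu^\theta\in\mathcal M$ whenever $\max_i|\theta_i|\le\sigma_R$.

These perturbations add no curvature. They lie in the class of [1] whenever $\mu_0$ meets the slope bounds with $\sigma_R/2$ to spare.

An allocation's *margin* is $\Gamma(a)=G_{\mu_0}(a)+s$. Let $u(a)$ have coordinates $(a_i+e_i(a))/2$ for $i\in P$. Suppose degrees are bounded and each point is recorded in a constant share of rounds. Then $\sigma_R\|u(a)\|$ is the order of the standard error of the exact-exposure estimate of $G_\mu(a)$.

**Theorem 3 (Required margins).** *Assume (A1) and (A4), on any graph and design.*

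*(i) Under (A2), for every band rule with $K$ candidates and every $\eta\in(0,1)$,*
$$\Pr_{\mu_0}\bigl[\Gamma(\hat a)\le\eta\,\sigma_R\|u(\hat a)\|\bigr]\le\alpha+\eta\bigl(2+\sqrt{2\log K}\bigr).$$

*(ii) There is $c_1>0$, depending only on $\alpha$, such that every safe rule has*
$$\Pr_{\mu_0}\Bigl[\Gamma(\hat a)\le \frac{c_1\,\sigma_R\|u(\hat a)\|}{(m\log 2m)^{1/4}}\Bigr]\le3\alpha .$$

Both events require that an allocation be returned. Part (i) covers every candidate list and every estimator satisfying (A2), so a better generator or smoother cannot avoid it.

### 5.3 The largest safe gain on bounded-degree graphs

We now consider a version of the underserved-only scenario of [1], in which guarded units receive no direct lift.

- **(A5)** Degrees are at most $d$. Every point $(0,e)$ of every guarded unit is recorded at least $\rho_0R$ times, where $\rho_0>0$. For some $H\ge1$ and $\kappa_i\ge0$, and all $i\in P$,
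$$-H\kappa_ie\le\mu_{0,i}(t,e)-\mu_{0,i}(0,0)\le-\kappa_ie .$$

The harm curve $1-\exp(-3e)$ of [1] allows $H=3.2$. By a Chernoff bound, a Bernoulli design with a fixed rate meets the recording condition with high probability once $R$ is a large multiple of $\log n$.

Let treatment of unit $j$ give a known lift $w_j\in[0,1]$, with $w_j=0$ on $P$. Write $\mathbf w=(w_j)$, and extend $e(a)=(e_i(a))_{i\in P}$ linearly to $[0,1]^n$. Define
$$V=\max\Bigl\{\mathbf w\cdot x:\ x\in[0,1]^n,\ x_P=0,\ \sum_jx_j\le B,\ \kappa\cdot e(x)+\sigma_R\|e(x)\|\le s\Bigr\}.\tag{1}$$

**Theorem 4 (Largest safe lift).** *Assume (A1), (A4), and (A5). There is $C$, depending only on $\alpha,d,H,\rho_0$, such that the following hold under $\mu_0$.*

*(i) Every safe rule with budget $B$ has $\mathbf w\cdot\hat a\le CV$ with probability at least $1-2\alpha$.*

*(ii) Suppose $s\ge C\sigma_R\sqrt{\log n}$ and $B\ge C$. A safe rule with budget $B$, built from a solution of (1), has $\mathbf w\cdot\hat a\ge V/C-C$ with probability at least $1-\alpha$.*

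*(iii) Put $\eta=\alpha/(2+\sqrt{2\log K})$. With probability at least $1-2\alpha$, a band rule with $K$ candidates abstains or returns an allocation with*
$$\kappa\cdot e(\hat a)+\tfrac{\eta}{2}\,\sigma_R\|e(\hat a)\|<s.$$

Up to the factor $\eta/2$, bands must satisfy the guardrail constraint of (1) at an *integer* point. The best rule needs only a fractional point. The gap between the two can be polynomial in $n$.

**Corollary 2 (A quadratic gap).** *In the setting of Theorem 4, let guarded responses be constant. Let at least half of the units be unguarded, and let each unguarded unit have response $\mu_{0,j}(t,e)=t$ and a guarded neighbor. Put $r=Rs^2/\sigma^2$. If $r\ge C\log n$ and $C\le B\le n/2$, the gain under $\mu_0$ obeys the following bounds, with $C$ depending only on $\alpha,d,\rho_0$.*

| Rule with budget $B$ | Gain | Probability at least |
|---|---|---|
| Every band rule with $K$ candidates | $\le Cr\log 2K$ | $1-2\alpha$ |
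| Testing and rounding one lottery | $\ge\min\{B,\sqrt{nr}\}/C$ | $1-\alpha$ |
| Every safe rule | $\le C\min\{B,\sqrt{nr}\}$ | $1-2\alpha$ |

An even cycle with every second unit guarded is an instance. With $r=f^2n$ and $B\ge fn$, the best gain has order $fn$, while bands obtain $O(f^2n\log2K)$. A band would need $\log K$ of order at least $1/f$ to catch up.

Now take $r$ of order $\log n$ and $B=n/2$. The lottery rule gains order $\sqrt{n\log n}$, and a band with polynomially many candidates gains $O(\log^2n)$. The rounded allocation has
$$\frac{\Gamma(\hat a)}{\sigma_R\|u(\hat a)\|}=O\bigl((\log n/n)^{1/4}\bigr).$$
Since $m\ge n/(2d)$, Theorem 3(ii) is tight up to a factor $O(\sqrt{\log n})$.

## 6 Discussion and Conclusion

**Main findings.** A safe deployment does not require a precise estimate of the deployed allocation's effect. A precise estimate of a local lottery's mean is enough, because guided rounding carries the guarantee to one draw. Under the conditions of Theorems 2 and 4, this recovers what bands lose, up to the stated slack and constants.

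**Scope and extensions.** The rounding step can be attached to the estimator of [1] without changing its bias analysis. Safety holds for any local lottery fixed before calibration. Our optimality statements concern a lottery suited to the true response. They do not say how well the training half can find it.

**Limitations.** We assume a correct exposure mapping and, except in Proposition 1, Gaussian noise with known covariance. The lower bounds apply to rules that are safe conditionally on the training half and the design, which is the form of the guarantee in [1]. The constants are large, and we report no simulations, so we claim no numerical improvement on the 232-zone testbed of [1]. We do not know whether the factor $\sqrt{\log n}$ in Theorem 1 is necessary.

## Appendix A: Proofs

### A.1 Proofs of Theorem 1 and Corollary 1

**Colors and copies.** A coin shares a set $S_i$ with at most $k(k-1)$ others, so greedy coloring uses at most $k^2$ colors.

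Let $J$ be the $T\times T$ all-ones matrix. Since $J\otimes\Omega\preceq T\sigma^2I$, we can draw $(\zeta^1,\dots,\zeta^T)\sim N(0,T\sigma^2I-J\otimes\Omega)$ independently of $y$. The copies $y+\zeta^\ell$ have joint covariance $T\sigma^2I$, so all their entries are independent.

Each of $\operatorname{size}$, $\hat W$, $F_\mu$, and $\hat F$ is a sum of multilinear terms, and the $i$th term involves only the coordinates in $S_i$. With the other colors held fixed, each function is therefore jointly affine in the coordinates of one color.

**Number of stages.** Two linear constraints on a triple leave at least a line, so each stage is well defined. Either end of a segment makes at least one of its coordinates integral. A stage thus reduces $N'\ge3$ fractional coordinates to at most $N'-\lfloor N'/3\rfloor$, which multiplies $N'-2$ by at most $2/3$.

After $\lceil\log_{3/2}(kn)\rceil$ stages, at most two coordinates of the color are fractional, and one more stage finishes them. Hence $T$ copies suffice.

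**Size and score.** Triples change neither. There are at most $2k^2$ single-coin moves. Each changes the size by at most $k$ and the score by at most $kL$.

**Guardrail.** Condition on the copies used before a stage. For a group with direction $h$, put $\Delta=\sum_jh_j\,\partial_jF_\mu(x)$. Then $\hat\Delta$ is Gaussian with mean $\Delta$.

The statistic $\hat\Delta$ involves at most $3k$ units, each through exactly one coin of the group. A unit's coefficient vector is $h_j$ times a difference of two convex combinations of the vectors $c_i(z)$. Since $|h_j|\le1$, its norm is at most $2v/\sigma$. Therefore
$$\omega^2\le T\sigma^2\cdot3k\cdot4v^2/\sigma^2=12kTv^2 .$$
Different groups involve disjoint units, so their statistics are conditionally independent.

Let $\chi$ indicate a move to the first end. By joint affineness, the stage changes $F_\mu$ by exactly $\sum_{\text{groups}}\Delta(\chi-p)$. If $v=0$, every term is nonnegative and we are done. Otherwise put $\lambda=1/(v\sqrt{6\pi kT})$. Lemma 1 below and conditional independence show that $\exp(-\lambda F_\mu)$ is a supermartingale over the stages. For the initial lottery $x$, this gives
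$$\mathbb E\exp\bigl(-\lambda[F_\mu(\hat a)-F_\mu(x)]\bigr)\le1 .$$
Markov's inequality, $\sqrt{6\pi}<5$, and $G_\mu\ge F_\mu$ prove Theorem 1. ∎

**Lemma 1 (One guided step).** *Let $0<p<1$, $\hat\Delta\sim N(\Delta,\omega^2)$, and $\chi=\mathbf 1\{\hat\Delta\ge\omega\Phi^{-1}(1-p)\}$. If $\lambda>0$ and $\lambda\omega\le\sqrt{2/\pi}$, then $\mathbb E\exp(-\lambda\Delta(\chi-p))\le1$ for every real $\Delta$.*

*Proof.* If $\omega=0$, then $\Delta(\chi-p)\ge0$. Otherwise $p'=\Pr[\chi=1]=\Phi(\Phi^{-1}(p)+\Delta/\omega)$. The derivative of $\operatorname{logit}\Phi$ is $\Phi'/(\Phi(1-\Phi))$. It is at least $\sqrt{2/\pi}$, because
$$\Phi(z)(1-\Phi(z))\le1-\Phi(|z|)\le\tfrac12\exp(-z^2/2).$$
Put $t=\lambda\Delta$. Then $\operatorname{logit}p'-\operatorname{logit}p$ has the sign of $t$ and absolute value at least $|t|$.

The expectation equals $e^{tp}(1-p'+p'e^{-t})$. It decreases in $p'$ when $t>0$ and increases in $p'$ when $t<0$. It is therefore at most its value at $\operatorname{logit}p'=\operatorname{logit}p+t$, which is $e^{tp}/(1-p+pe^t)$. By convexity of the exponential, this is at most 1. ∎

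**Proof of Corollary 1.** Imagine rounding all $K$ lotteries. All $K$ rounding guarantees hold except with probability $\delta$. All bounds $F_\mu(x)\ge\hat F(x)-c\,\nu(x)$ hold except with probability $\alpha-\delta$. When both hold, every passing lottery rounds to an allocation with $G_\mu\ge-s$. The budget follows from Theorem 1. ∎

### A.2 Proof of Proposition 1

Use one fold per stage. Estimate $\mu_i(z)$ by one outcome recorded at $z$ in that fold, and form $\hat\Delta$ as before. Baselines cancel, so $\hat\Delta$ is unbiased for the corresponding difference $\Delta$ of $G_\mu$.

Each of at most $3k$ units contributes $h_j$ times a difference of two weighted averages of its outcomes. Hence $|\hat\Delta|\le\Lambda:=3kY$, and the squared coefficients of $\hat\Delta$ sum to at most $6k$.

Given the fold, move each group independently to its first end with probability $p'=p+p(1-p)\hat\Delta/\Lambda$. Then $p'\in[0,1]$ and $p'(1-p')\le2p(1-p)$. The size and score arguments are unchanged.

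Given the past, the stage's change in $G_\mu$ has mean $A=\sum p(1-p)\Delta^2/\Lambda$, where the sum is over groups. Groups use disjoint outcomes, and the fold's covariance is at most $\sigma^2I$. By the law of total variance, the change has variance at most
$$2\sum p(1-p)\Delta^2+6k\sigma^2\sum\bigl(p(1-p)\Delta/\Lambda\bigr)^2\le\Bigl(2\Lambda+\frac{3k\sigma^2}{2\Lambda}\Bigr)A=C_0A .$$

The Dubins–Savage inequality [19] states that martingale differences $M_\ell$ with conditional variances $V_\ell$ satisfy
$$\Pr\Bigl[\sum M_\ell\ge t+b\sum V_\ell\Bigr]\le\frac1{1+bt}\qquad(b,t>0).$$
Take $M_\ell$ to be the conditional mean of the change at stage $\ell$ minus the change itself, and take $b=1/C_0$. A total change below $-t$ implies the displayed event. ∎

### A.3 Proof of Theorem 2

**(i)** If every member of $\mathcal G$ is unsafe under $\mu\in\mathcal M$, then $\Pr_\mu[\hat a\in\mathcal G]\le\alpha$. The Neyman–Pearson lemma gives
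$$\Pr_{\mu_0}[\hat a\in\mathcal G]\le\Phi\bigl(\operatorname{dist}(\mu,\mu_0)+\Phi^{-1}(\alpha)\bigr).\tag{2}$$
Take the infimum over $\mu$. Inequality (2) holds for any set $\mathcal G$ of allocations.

**(ii)** If $D=0$, return a fixed member of $\mathcal G$ with probability $\alpha$. Assume from now on that $D>0$.

*A mixture that is safe on average.* The set $\mathcal B=\{\mu\in\mathcal M:\operatorname{dist}(\mu,\mu_0)<D\}$ is convex and nonempty. For $\mu\in\mathcal B$, the response $\mu'$ of (A3) also lies in $\mathcal B$. Hence some $a\in\mathcal G$ has $F_\mu(a)=G_{\mu'}(a)\ge-s$.

The convex set $\{(F_\mu(a)+s)_{a\in\mathcal G}:\mu\in\mathcal B\}$ therefore misses the open negative orthant. A separating hyperplane gives a probability vector $q$ on $\mathcal G$ with $\sum_aq_aF_\mu(a)\ge-s$ for all $\mu\in\mathcal B$.

*A local lottery.* In each component, independently, draw the treatment pattern from its marginal under $q$. This takes at most $2^{n_0}-1$ coins per component: list the patterns, and let the first head, or the absence of heads, choose among them. The resulting lottery $x$ is $k$-local.

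Size, gain, and $F_\mu$ are sums over components, so their means are the same as under $q$. Thus $\operatorname{size}(x)\le B$, $W_{\mu_0}(x)\ge w$, and $F_\mu(x)\ge-s$ on $\mathcal B$.

*A test.* The set $\mathcal H=\{\mu\in\mathcal M:F_\mu(x)<-s\}$ is convex and disjoint from $\mathcal B$. If it is empty, always accept. Otherwise let $g$ be the point of least norm in the closure of
$$\{\Omega^{-1/2}(\bar y(\mu)-\bar y(\mu_0)):\mu\in\mathcal H\}.$$
Then $\|g\|\ge D$, and $g\cdot g'\ge\|g\|^2$ for every $g'$ in this set. The statistic
$$S=g\cdot\Omega^{-1/2}(y-\bar y(\mu_0))/\|g\|$$
is Gaussian with variance 1. Its mean is 0 under $\mu_0$ and at least $D$ on $\mathcal H$. Accept if $S\le D+\Phi^{-1}(\alpha)$.

*The rule.* On acceptance, return the output of Algorithm 1 with score $W_{\mu_0}$. The claims about size, gain, and power follow.

For $\mu\in\mathcal H$, acceptance has probability at most $\alpha$. For $\mu\notin\mathcal H$, Theorem 1 shows that the rounded allocation has $G_\mu<-s-\tau_\alpha$ with probability at most $\alpha$. In both cases the violation probability is at most $\alpha$. ∎

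### A.4 Proof of Theorem 3

Since $0\le u_i\le1$, condition (A4) gives
$$G_{\mu^\theta}(a)=G_{\mu_0}(a)+\theta\cdot u(a),\qquad\operatorname{dist}(\mu^\theta,\mu_0)\le\|\theta\|/\sigma_R .\tag{3}$$
An allocation with $u(a)=0$ has margin $s>0$ and belongs to neither event.

**(i)** Fix a candidate with $\Gamma(a)\le\eta\sigma_R\|u(a)\|$, and take $\theta=-\sigma_Ru(a)/\|u(a)\|$. By (3) and Cauchy–Schwarz, $|F_{\mu^\theta}(a)-F_{\mu_0}(a)|\le\nu(a)$. Applying (A2) at $\mu^\theta$ and at $\mu_0$ gives
$$F_{\mu_0}(a)+s\le\Gamma(a)-\sigma_R\|u(a)\|+\nu(a),\qquad F_{\mu_0}(a)+s\le\Gamma(a).$$
If $\nu(a)=0$, the first inequality shows that $a$ cannot pass. Otherwise average the two inequalities with weights $\eta$ and $1-\eta$ to get $F_{\mu_0}(a)+s\le\eta\nu(a)$. The candidate can then pass only if its standardized error is at least $c-\eta$.

By Nazarov's inequality [20], the maximum of at most $K$ jointly Gaussian standard normal variables lies in a given interval of length $\eta$ with probability at most $\eta(2+\sqrt{2\log K})$. The maximum exceeds $c$ with probability at most $\alpha$. Adding these bounds proves (i).

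**(ii)** In the family $\mu^\theta$, the unit-level least-squares estimates of $\theta_i$ are sufficient and independent. Their variances are $\sigma^2/\sum_ru_i(a^r)^2\ge\sigma_R^2$, and a unit with zero denominator carries no information. The log can therefore be simulated from $X\sim N(\theta/\sigma_R,I_m)$. Apply the next lemma with parameter $\theta/\sigma_R$ and margins $\Gamma/\sigma_R$. ∎

**Lemma 2 (Fourth-root bound).** *Let $X\sim N(\theta,I_m)$. Let each option $a$ in a finite set have a number $\Gamma(a)$ and a nonzero vector $u(a)\ge0$. Suppose that, for every $\theta\in[-1,1]^m$, a rule returns an option with $\Gamma(a)+\theta\cdot u(a)<0$ with probability at most $\alpha$. Then, under $\theta=0$, it returns an option with $\Gamma(a)\le c_1\|u(a)\|(m\log2m)^{-1/4}$ with probability at most $3\alpha$.*

*Proof.* Put
$$\varepsilon=\alpha/20,\qquad A=\sqrt{2\log(m/\varepsilon)},\qquad\gamma=\varepsilon/\sqrt m,\qquad\beta^2=\gamma/A\le\gamma .$$
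Give the $\theta_i$ independent $N(-\gamma,\beta^2)$ priors. Let $Q$ be the resulting marginal law of $X$, and let $P_0=N(0,I_m)$. Then
$$\mathrm{KL}(P_0\|Q)=\frac m2\Bigl[\log(1+\beta^2)+\frac{1+\gamma^2}{1+\beta^2}-1\Bigr]\le\frac m2(\beta^4+\gamma^2)\le\varepsilon^2 .$$
By Pinsker's inequality, the total variation distance is at most $\varepsilon$. Also $P_0[\max_iX_i>A]\le\varepsilon$.

Given $X$, the $\theta_i$ are independent Gaussians with means $(\beta^2X_i-\gamma)/(1+\beta^2)$ and variances at least $\beta^2/2$. When $\max_iX_i\le A$, all these means are nonpositive. Since $u(a)\ge0$, every option with $\Gamma(a)\le\varepsilon\beta\|u(a)\|/\sqrt2$ then has posterior violation probability at least $\Phi(-\varepsilon)\ge\frac12-\varepsilon$. Let $E$ be the event that such an option is returned.

By the fourth-moment Markov inequality, the prior leaves $[-1,1]^m$ with probability at most $48m\beta^4\le48\varepsilon^2$. Averaging the violation probability over the prior gives
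$$\bigl(\tfrac12-\varepsilon\bigr)\bigl(P_0[E]-2\varepsilon\bigr)\le\alpha+48\varepsilon^2 ,$$
so $P_0[E]\le3\alpha$. Finally, $\varepsilon\beta/\sqrt2=\varepsilon^{3/2}(4mA^2)^{-1/4}\ge c_1(m\log2m)^{-1/4}$ for a constant $c_1$ depending only on $\alpha$. ∎

### A.5 Proofs of Theorem 4 and Corollary 2

**(i)** Let $\mathcal G=\{a:|a|\le B,\ \mathbf w\cdot a>2V/\alpha\}$, and assume that it is nonempty. Take $x\in\operatorname{conv}\mathcal G$, set its coordinates on $P$ to zero, and multiply by $\alpha/2$. The resulting vector has lift above $V$, so it violates the last constraint of (1). Because $e$ is nonnegative and monotone, and $e\le2u$, it follows that
$$\kappa\cdot e(x)+\alpha\sigma_R\|u(x)\|>s\qquad\text{for all }x\in\operatorname{conv}\mathcal G .$$
The left side is the maximum of $\kappa\cdot e(x)-\theta\cdot u(x)$ over $\|\theta\|\le\alpha\sigma_R$. By compactness and the minimax theorem, a single such $\theta$ has $\kappa\cdot e(a)-\theta\cdot u(a)>s$ for all $a\in\mathcal G$.

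By (A5) and (3), all of $\mathcal G$ is unsafe under $\mu^\theta$, which lies within distance $\alpha$ of $\mu_0$. Inequality (2) gives $\Pr_{\mu_0}[\hat a\in\mathcal G]\le\Phi(\alpha+\Phi^{-1}(\alpha))\le2\alpha$.

**(ii)** Let $x^*$ solve (1). Treat unguarded units independently with probabilities $x=\varepsilon x^*$, for a constant $\varepsilon\le1/2$ chosen below. This lottery is $k$-local with $k=d+1$.

Use differences of exact-exposure means, so that $F_\mu=G_\mu$ and $v\le\sigma_R\sqrt{2/\rho_0}$. Guarded unit $i$ leaves the baseline with probability at most $d\,e_i(x)$. Hence
$$\nu(x)\le vd\,\|e(x)\|,\qquad G_{\mu_0}(x)\ge-H\kappa\cdot e(x).$$

Put $z=\Phi^{-1}(1-\alpha)$. If $\hat F(x)-z\nu(x)\ge-s+\tau_\alpha$, round $x$ with score $\mathbf w\cdot a$. Otherwise abstain. When $G_\mu(x)<-s+\tau_\alpha$, the test accepts with probability at most $\alpha$. In the remaining case, Theorem 1 bounds the violation probability by $\alpha$. The rule is therefore safe.

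By the constraint in (1), a small enough $\varepsilon$ ensures $H\kappa\cdot e(x)+2z\nu(x)\le s/2$. The assumption on $s$ ensures $\tau_\alpha\le s/2$. Under $\mu_0$, the test then accepts with probability at least $1-\alpha$. The output has size at most $B/2+2k^3\le B$ and lift at least $\varepsilon V-2k^3$.

**(iii)** Apply Theorem 3(i), using $\Gamma(a)\le s-\kappa\cdot e(a)$ and $\|u(a)\|\ge\|e(a)\|/2$. ∎

**Proof of Corollary 2.** Here $\kappa=0$, and gain equals lift with $w_j=1$ outside $P$. Each unguarded unit has a guarded neighbor, so
$$\mathbf w\cdot x\le d\sum_{i\in P}e_i(x)\le d\sqrt n\,\|e(x)\| .$$
Thus $V\le\min\{B,d\sqrt{nr}\}$.

Conversely, give every unguarded unit the value $\min\{B/(n-m),\sqrt{r/n}\}$. This vector is feasible, so $V\ge\min\{B,\sqrt{nr}/2\}$. Parts (i) and (ii) give the last two rows of the table, after enlarging $C$.

For an integer allocation, $e_i(a)$ is zero or at least $1/d$. Hence $\mathbf w\cdot a\le d^2\|e(a)\|^2$. Part (iii) bounds this by $4d^2r/\eta^2$, which gives the first row. The same inequality gives the lower bound on $\|u(\hat a)\|$ used after the corollary. ∎

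### A.6 Proof of Proposition 2

**Construction.** For a constant $c_0>0$, there are arbitrarily large 3-regular graphs in which every set $S$ of at most half the vertices has edge boundary $|\partial S|\ge c_0|S|$ [21]. Take $b$ disjoint copies of such a graph on $b$ vertices, and attach a guarded leaf to every vertex. Then $n=2b^2$.

Let $\mathcal M$ contain all responses, and let $\Omega=4I$. Use four rounds, which treat nobody, all leaves, all other units, and everybody. Each leaf records each of its four points once, so (A3) holds with $v=2\sqrt2$.

Set $\mu_0=0$ on leaves and $\mu_{0,j}(t,e)=4te$ elsewhere. Take $B=b$, $w=3b$, and $s=b^{1/8}$.

**Existence is easy to test.** Treating the $b$ unguarded units of one copy gives a member of $\mathcal G$. If all $b$ such allocations are unsafe, then $\sum_{i\in P}[\mu_i(0,1)-\mu_i(0,0)]<-bs$. Cauchy–Schwarz over these $2b^2$ recorded means gives $D^2\ge s^2/8$. Hence $D\to\infty$.

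**Selection is hard.** Suppose $a$ treats a set $S$ of unguarded units and $l$ leaves. With $\partial S$ taken in the 3-regular copies, its gain is at most
$$3|S|-|\partial S|+l=3|a|-|\partial S|-2l.$$
If $|a|\le b+C$ and the gain is at least $3b-C$, then $|\partial S|+2l\le4C$ and $|S|\ge b-C$. For large $b$, expansion forces $S$ to contain more than half of some copy.

For $\vartheta\in\mathbb R^b$, set $\theta_i=\vartheta_g/\sqrt b$ on the leaves of copy $g$. The Fisher information about each $\vartheta_g$ is at most 1, so the log can be simulated from $N(\vartheta,I_b)$, as in Appendix A.4. The guardrail effect is $\vartheta\cdot U(a)$, where $U_g(a)$ is $b^{-1/2}$ times the sum of $u_i(a)$ over the leaves of copy $g$.

Every allocation described above has $\|U(a)\|\ge\sqrt b/4$. Apply Lemma 2 with $m=b$ and $\Gamma=2s$, counting allocations with $U(a)=0$ as abstentions. For large $b$,
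$$2b^{1/8}\le c_1\frac{\sqrt b}{4}(b\log2b)^{-1/4},$$
so the rule returns such an allocation with probability at most $3\alpha$. ∎
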